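# Calibration and Optimality of Bayesian Node Selection in Symmetric Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian regressions with a symmetric tensor response, such as a brain network, report for each node the posterior probability that it is related to a predictor. This article determines what such probabilities mean when the true coefficient tensor is fixed and the signal may be too weak for consistent selection. We use a low-rank spike-and-slab prior with a Dirichlet process slab, withhold a vanishing random fraction of the data, and normalize the posterior null probabilities. We prove that these probabilities count the false discoveries of *every* selection rule that ignores node labels, including rules built with full knowledge of the true tensor. Hence no such rule finds appreciably more active nodes than the posterior ranking. The result covers every fixed order and rank, continuous and binary responses, and sparse and dense signals. It needs no incoherence, eigengap or minimum signal condition. For sparse normal models we also identify the recoverable nodes, with the sharp constant. A lower bound shows that neither the loss of data nor our upper bound on the total signal can be dropped.

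**Key Words:** Brain connectome, Compound decision, Dirichlet process, Local false discovery rate, Spike and slab prior, Symmetric tensor.

## 1 Introduction

A brain connectome is a symmetric array indexed by regions of interest, and a central scientific question is which regions are related to a phenotype. Guha and Guhaniyogi (2021) address it by regressing the array on the phenotype, with a low-rank coefficient tensor and a spike-and-slab prior on the latent vector of each node. They adopt a Bayesian approach in order to quantify uncertainty about the nodes. Their theory, however, concerns the predictive density. Node identification is assessed by simulation, where it deteriorates under weak signals.

A consistency theorem would not fill this gap, because uncertainty matters precisely when consistent selection is impossible. Two questions remain in that regime. First, among the nodes given probability 0.8, are about 80% truly active? Second, could another method have found more of them?

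This article answers both questions for a modification of their prior. Suppose that a fixed tensor of rank $R$ has $s$ active nodes out of $p$ and total signal-to-noise ratio $I$, and that at most a fraction $\delta$ of the data is withheld. Both answers hold once

$$I^{R/(R+2)}\ll \delta s,$$

up to logarithmic factors. Selection is typically difficult when $I$ is between $s$ and $s\log p$ in order. There the normalized posterior is calibrated, and it ranks the nodes as well as an oracle who knows the entire tensor up to the labelling of its nodes.

This benchmark goes back to the compound decision theory of Robbins (1951). Weinstein (2021) identifies the oracle in general permutation invariant problems and raises the question of attaining it beyond compound problems. For sequences of test statistics, Castillo and Roquain (2020) prove false discovery control for spike-and-slab posteriors, and Xiang *et al.* (2025) give a frequentist meaning to the local false discovery rate of Efron *et al.* (2001). Ignatiadis and Kankanala (2026) show that Dirichlet process posteriors approach the oracle for normal means under squared error. In these problems each unit has its own observation. In contrast, the evidence about a tensor node depends on the unknown latent vectors of all other nodes.

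For arrays, sharp recovery limits are known when the law of the signal is given (Lelarge and Miolane, 2019), when the signal is flat (Hajek *et al.*, 2017; Niles-Weed and Zadik, 2020), or when it is a known subgraph (Lee *et al.*, 2025). Zhong *et al.* (2022) learn the prior in spiked matrices above the spectral threshold, and Wu *et al.* (2025) develop empirical Bayes denoising methods for exchangeable arrays. Rebafka *et al.* (2019) test edges under a stochastic block model. To our knowledge, no earlier result gives calibration or oracle optimality of node selection for a general unknown low-rank tensor.

The main new step is an inequality for pairs of nodes (Lemma A.2). It shows that two exchangeable priors whose marginal laws for the data are close give nearly proportional posterior null probabilities, even if neither posterior concentrates. We combine it with the erasure area theorem (Ashikhmin *et al.*, 2004), in a mismatched form analogous to Verdú (2010). We also use the prior mass bound of Barron (1998) and the device of revealing a few coordinates (Montanari, 2008).

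Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material that follows the references.

## 2 Model and Framework

### 2.1 Notations

Let $p>D\ge2$. A symmetric $D$-way tensor $B$ with zero diagonal is indexed by the $D$-element subsets $e$ of $\{1,\dots,p\}$, called *cells*, and $\|B\|^2=\sum_eB_e^2$. The tensor $B_H$ keeps the cells contained in a node set $H$ and is zero elsewhere. Likewise $B_{-k}$ keeps the cells avoiding node $k$. Relabelling the nodes by a permutation $\tau$ gives $\tau B$.

Node $k$ is *active* for the true tensor $B^*$ if $B^*_e\ne0$ for some $e\ni k$. The active set is $S^*$, its indicator vector is $\eta^*$, and $s=|S^*|$. We assume $1\le s<p$ and put $\pi_0=1-s/p$. The letter $C$ denotes constants depending only on $D$ and the true rank.

### 2.2 Model and prior specification

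For subjects $i=1,\dots,n$, the observations are independent with positive densities,

$$y_{i,e}\sim f_i(\cdot\mid B_e),\tag{1}$$

and $P_B$ is their joint law. This includes generalized linear models with linear predictor $\beta_0+z_i'\beta+x_iB_e$, and $n=1$ is allowed. As in the theory of Guha and Guhaniyogi (2021), there is one predictor of interest and no unknown nuisance parameter. Except in Theorem 3.1, we assume

$$\sum_i \mathrm{KL}\{f_i(\cdot\mid a)\,\|\,f_i(\cdot\mid b)\}\le w(a-b)^2\quad\text{for all }a,b,\tag{2}$$

and set $I=w\|B^*\|^2$. We take $w=\sum x_i^2/(2\sigma^2)$ for normal errors, $w=\sum x_i^2/8$ for the logit link, and $w=\sum x_i^2/2$ for the probit link.

Normal errors with unknown $\beta_0,\beta,\sigma^2$ can be handled by treating the cellwise $t$ statistics for $x$ as the data. They follow (1) with noncentrality proportional to $B_e$, and (2) holds by the data processing inequality.

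The prior uses the low-rank form

$$B_e=\sum_{r=1}^R\lambda_r\prod_{k\in e}u_{k,r},\qquad \lambda_r\in\{-1,1\},\quad u_k\in\mathbb R^R.\tag{3}$$

Rank $R\geq 1$ has prior probability $2^{-R}$, and the signs are uniform. For a fixed $\kappa\in(0,1)$, let

$$\xi\sim U(0,1-\kappa),\quad \mathcal G\sim \mathrm{DP}(1,\mathrm{Cauchy}^{\otimes R}),\quad \eta_k\sim \mathrm{Ber}(\xi),\quad u_k\sim\begin{cases}\mathcal G,&\eta_k=1,\\ \delta_0,&\eta_k=0,\end{cases}\tag{4}$$

with nodes independent given $\xi$ and $\mathcal G$. The main change from Guha and Guhaniyogi (2021) is that the slab is learned. Their centred normal slab is unchanged by reversing any one $u_k$, so it cannot exploit a sign shared by the active nodes.

Our first theorem uses only three properties of a prior $\Pi$ on $(\eta,B)$, all satisfied by (4):

(i) $\Pi$ is invariant under relabelling of the nodes;

(ii) $\eta_k=0$ implies $B_e=0$ for all $e\ni k$;

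(iii) $\Pi(\eta_k=0\mid\eta_{-k},B_{-k})\ge\kappa$.

### 2.3 The procedure and its competitors

Choose $\delta\in(0,1]$, for instance $\delta=1/\log p$. Draw $T\sim U(0,\delta)$ and delete each $y_{i,e}$ independently with probability $T$. Call the resulting data $Y$. Define

$$\ell_k=\Pi(\eta_k=0\mid Y),\qquad \tilde\ell_k=\frac{\ell_k}{p^{-1}\sum_j\ell_j},\qquad \hat\ell_k=\min(1,\pi_0\tilde\ell_k).$$

The *posterior ranking* orders the nodes by increasing $\ell_k$, with ties broken at random. The only unknown in $\hat\ell_k$ is $\pi_0$. Replacing it by 1 is conservative and changes $\hat\ell_k$ by at most $s/p$.

A *selection rule* is a possibly randomized set of nodes $\hat S=\hat S(Y,T)$. It is *label-free* if $\hat S(\tau Y,T)$ has the law of $\tau\hat S(Y,T)$ for every $\tau$, $Y$ and $T$. Such a rule may depend on $B^*$. Rules designed for deletion rate exactly $\delta$ are included, since further entries can be deleted. The true and estimated numbers of false discoveries are

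$$V(\hat S)=|\hat S\setminus S^*|,\qquad \hat V(\hat S)=\sum_{k\in\hat S}\hat\ell_k.$$

## 3 Main Results

### 3.1 Calibration and optimality

Let $\mathcal A_\epsilon$ be the set of $(\eta,B)$ such that $\eta=\tau\eta^*$ and $\mathrm{KL}(P_{\tau B^*}\|P_B)\le\epsilon$ for some permutation $\tau$. Put

$$K=\inf_{\epsilon>0}\{\epsilon-\log\Pi(\mathcal A_\epsilon)\},\qquad \rho=\frac{K+\log p}{\delta}+\Big(\frac{s\log p}{\delta}\Big)^{1/2}.$$

Thus $K$ measures the prior mass near the *unlabelled* tensor.

**Theorem 3.1** *Let $\Pi$ satisfy (i)–(iii). For every $B^*$ and every label-free rule $\hat S$,*

$$E_{B^*}\,\frac{|V(\hat S)-\hat V(\hat S)|}{\max(1,|\hat S|)^{1/2}}\le\frac8\kappa\sqrt{D\rho}.$$

The bound concerns the realized number of false discoveries at a fixed tensor. Accuracy on all sets in a rich class is called multicalibration by Hébert-Johnson *et al.* (2018). Here the class consists of all label-free rules.

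Although $B^*$ has $sR$ parameters, $K$ can be much smaller than $s$.

**Theorem 3.2** *Let $\Pi$ be the prior (4). Suppose that $s\le(1-\kappa)p$ and that $B^*$ has the form (3) with all $|u_{k,r}|\le A$, where $A\ge1$. With $L=\log(p+w+A)$,*

$$K\le C(1+I)^{R/(R+2)}L^2.$$

For $\alpha\in(0,1)$, let $\hat S_\alpha$ be the longest initial segment of the posterior ranking on which the average of $\min(1,\tilde\ell_k)$ is at most $\alpha$. This is the step-up rule of Sun and Cai (2007), and it uses no unknown quantity.

**Corollary 3.3** *Fix $D,R,\kappa,\alpha$, and consider a sequence of problems as in Theorem 3.2 with*

$$(1+I)^{R/(R+2)}L^2=o(\delta s).\tag{5}$$

*Then $\rho=o(s)$, and the following hold for every label-free rule $\hat S$.*

*(a) Calibration. If $|\hat S|/\rho\to\infty$ in probability, then $\{V(\hat S)-\hat V(\hat S)\}/|\hat S|\to0$ in probability. This applies in particular to $\hat S=\{k:a\le\hat\ell_k\le b\}$.*

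*(b) Optimal ranking. If $|\hat S|=O_P(s)$, the first $|\hat S|$ nodes of the posterior ranking include at least $|\hat S\cap S^*|-o_P(s)$ active nodes.*

*(c) False discovery control. We have $V(\hat S_\alpha)\le\alpha|\hat S_\alpha|+O_P(1)(\rho|\hat S_\alpha|)^{1/2}$. If $V(\hat S)\le(\pi_0\alpha-\epsilon)|\hat S|$ with probability tending to one, for a fixed $\epsilon>0$, then $|\hat S_\alpha\cap S^*|\ge|\hat S\cap S^*|-o_P(s)$.*

### 3.2 Which nodes are found

In sparse normal models the oracle can be described explicitly. Put $I(H)=w\|B^*_H\|^2$ and $\Lambda=\log(p/s)$. Define the *core* $\mathcal C(\gamma)$ as any maximizer of $I(H)-\gamma|H|$ over $H\subset S^*$.

**Theorem 3.4** *In the setting of Corollary 3.3, let the errors be normal and $\delta\to0$. Suppose that $s\le p^{1-c}$ for a fixed $c>0$, that $L=O(\log p)$, and that $I=O(s\log p)$. Fix $\epsilon\in(0,1)$.*

*(a) The set $\hat S_\alpha$ contains all but $o_P(s)$ nodes of $\mathcal C((1+\epsilon)\Lambda)$.*

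*(b) A label-free rule that selects $O(s)$ nodes finds only $o_P(s)$ active nodes outside $\mathcal C((1-\epsilon)\Lambda)$, even from the complete data.*

For flat signals the threshold is $I=s\Lambda$, in agreement with Hajek *et al.* (2017) and Niles-Weed and Zadik (2020). The core is a weighted analogue of the onion decomposition of Lee *et al.* (2025), and part (b) uses the planting argument of that literature. Here the tensor, its rank and its sparsity are all unknown.

### 3.3 The restrictions cannot be dropped

Condition (5) costs some data and bounds the signal from above. The next result shows that every method faces restrictions of this kind. A strong component can act as a name tag, from which the oracle looks up a node's other coordinates.

**Theorem 3.5** *Fix $D=2$ and $R\ge2$, and let $s\to\infty$. Take standard normal errors, $n=p=\lceil\exp(\log^2s)\rceil$ and $x_i=n^{-1/2}$. Let $m$ be an integer with $s^{1/2}\log^2s\le m\le s/\log^3s$, and put $\delta=m/(s\log^3s)$. There is a finite family of tensors (3), each with $s$ active nodes, $A\le s$ and*

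$$I\le C\{s+m^{(R+1)/(R-1)}\}\log^4s,$$

*with the following properties.*

*(a) For each member, some label-free rule returns $S^*$ with probability tending to one at deletion rate $\delta$.*

*(b) For large $s$, any single rule that selects at most $s$ nodes from the complete data has $E|\hat S\cap S^*|\le0.6s$ for some member.*

For example, let $R\ge4$ and $I=s^{1+o(1)}$. The fraction $\delta=s^{-2/(R+2)+\epsilon}$ suffices for optimal ranking, whereas at some $\delta=s^{-2/(R+1)-o(1)}$ no method achieves it. With $\delta$ of order $\log^{-6}s$, optimal ranking holds for $I\le s^{1+2/R-\epsilon}$ and can be impossible at $I=s^{1+2/(R-1)+o(1)}$. In these regimes, (5) is sharp up to logarithms and the replacement of $R$ by $R-1$.

## 4 Conclusion and Future Work

With a learned slab, a normalization and a vanishing loss of data, node inclusion probabilities have the frequency interpretation that applications give them. They also extract essentially all the information available to a label-free method. Neither conclusion requires that the tensor can be estimated consistently.

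Our guarantees concern counts of nodes, rather than any one designated node. They apply to the exact posterior and say nothing about the mixing time of a sampler. It remains to close the gap between $R$ and $R-1$, and to treat errors that are dependent across cells and unknown baselines for binary responses.

# Supplementary Material

## A Lemmas

Let $Q_t$ be the law of $Y$ when $B=0$ and $T=t$. It is a product measure over the coordinates $a=(i,e)$. Under $B$, the density of $Y$ with respect to $Q_t$ is

$$W_B(Y)=\prod_{(i,e)\text{ retained}}\frac{f_i(y_{i,e}\mid B_e)}{f_i(y_{i,e}\mid0)}.$$

Put $M=\int W_B\,d\Pi$ and $M_j=\int W_B1\{\eta_j=0\}\,d\Pi$, so that $\ell_j=M_j/M$. By (ii), $M_j$ does not depend on cells containing $j$. Integrating any of these functions over a coordinate has the same effect as deleting that coordinate. A superscript $(a)$ denotes the deletion of $a$.

Let $\tau$ be a uniform permutation, and let $F\subset S^*$ have $q$ elements. The *oracle prior* $\Pi^*$ is the law of $(\tau\eta^*,\tau B^*)$ given the restriction of $\tau$ to $F$. Call the nodes of $\tau F$ *pinned* and the others *free*. Then $\Pi^*$ satisfies (ii) and is invariant under permutations of the free nodes.

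Define $M^*,M_j^*,\ell_j^*$ from $\Pi^*$, and note that $\sum_j\ell_j^*=p_0:=p-s$. For a free node $j$, let $P_j^*$ and $P_j$ be the marginal laws of the complete data given $\eta_j=0$, under $\Pi^*$ and $\Pi$ respectively. We may assume $K<\infty$.

**Lemma A.1** *For every free $j$, $\mathrm{KL}(P_j^*\|P_j)\le K+(q+1)\log p$.*

**Proof** Take $\epsilon$ with $\Pi(\mathcal A_\epsilon)>0$. Draw $(\eta,B)$ from $\Pi(\cdot\mid\mathcal A_\epsilon)$, and draw $\tau$ uniformly among the permutations witnessing membership in $\mathcal A_\epsilon$. By (i), $\tau$ is uniform.

Condition on the event that $\tau$ has the given restriction to $F$ and $j\notin\tau S^*$. This event has probability at least $p^{-q-1}$. The conditional law $\nu$ of $(\eta,B)$ therefore satisfies

$$\nu\le p^{q+1}\,\Pi(\cdot\mid\eta_j=0)/\Pi(\mathcal A_\epsilon).$$

The conditional mean of $P_{\tau B^*}$ is $P_j^*$. Joint convexity gives $\mathrm{KL}(P_j^*\|\int P_B\,d\nu)\le\epsilon$. By the display, replacing $\int P_B\,d\nu$ by $P_j$ adds at most $(q+1)\log p-\log\Pi(\mathcal A_\epsilon)$. Take the infimum over $\epsilon$. ∎

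For free $j$, define

$$\mathcal K_j(t)=\int M_j^*\log\frac{M_j^*}{M_j}\,dQ_t,\qquad \Delta_{j,a}(t)=\mathcal K_j(t)-\int M_j^{*(a)}\log\frac{M_j^{*(a)}}{M_j^{(a)}}\,dQ_t.$$

By Lemma A.1 and data processing, these are finite and $\Delta_{j,a}\ge0$. If each coordinate is given its own deletion probability, $\mathcal K_j$ is affine in each of them. Hence $\sum_a\Delta_{j,a}(t)=-(1-t)\mathcal K_j'(t)$. Integration gives the area bound

$$\int_0^1\sum_a\Delta_{j,a}(t)\,dt\le\mathcal K_j(0)-\mathcal K_j(1)=\Pi^*(\eta_j=0)\,\mathrm{KL}(P_j^*\|P_j).\tag{6}$$

**Lemma A.2** *For distinct free nodes $j$ and $k$,*

$$\int\Big(\sqrt{\ell_j^*\ell_k}-\sqrt{\ell_k^*\ell_j}\Big)^2M^*\,dQ_t\le\frac4\kappa\sum_{a=(i,e):\,k\in e}\Delta_{j,a}(t).$$

**Proof** Fix the data $Y^\circ$ in the cells avoiding both nodes. Let $y$ be the data in cells containing $k$ but not $j$. Let $y'$ be the data in cells containing $j$ but not $k$. Under $Q_t$, they are independent and identically distributed.

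Both priors are invariant under the transposition of $j$ and $k$. So there are functions $\phi$ and $\phi^*$, depending on $Y^\circ$, with

$$M_j=\phi(y),\quad M_k=\phi(y'),\quad M_j^*=\phi^*(y),\quad M_k^*=\phi^*(y').$$

Put $g=(\phi^*/\phi)^{1/2}$, and let $\bar g$ and $\bar\phi$ be the means over $y$. Since $M\ge\max\{\phi(y),\phi(y')\}$, the integrand in the lemma is

$$\frac{\phi(y)\phi(y')}{M}\{g(y)-g(y')\}^2\le2\phi(y')\{g(y)-\bar g\}^2+2\phi(y)\{g(y')-\bar g\}^2.$$

By independence, the right side has mean $4\bar\phi\operatorname{Var}(g)$ given $Y^\circ$. Moreover, (ii) and (iii) give

$$\phi(y)\ge\int W_B(Y^\circ)1\{\eta_j=\eta_k=0\}\,d\Pi\ge\kappa\int W_B(Y^\circ)1\{\eta_j=0\}\,d\Pi=\kappa\bar\phi.$$

In particular, $g$ is square integrable.

The inequality of Efron and Stein (1981) states that, for independent coordinates, $\operatorname{Var}(g)\le\sum_aE(g-g_a)^2$ whenever $g_a$ does not depend on coordinate $a$. Apply it with $g_a=(\phi^{*(a)}/\phi^{(a)})^{1/2}$ to obtain

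$$\bar\phi\operatorname{Var}(g)\le\frac1\kappa\sum_aE\,\phi\,(g-g_a)^2=\frac1\kappa\sum_aE\big(\sqrt{\phi^*}-\sqrt{\psi_a}\big)^2,\qquad\psi_a=\frac{\phi\,\phi^{*(a)}}{\phi^{(a)}}.$$

The functions $\phi^*$ and $\psi_a$ have the same integral. Their squared Hellinger distance is therefore at most $E\,\phi^*\log(\phi^*/\psi_a)$. The mean of this quantity over $Y^\circ$ is $\Delta_{j,a}(t)$. ∎

The next lemma approximates the latent vectors by a few distinct values. It needs care because $\|B^*\|$ does not control the omitted diagonal, and the rank-one terms may cancel.

**Lemma A.3** *Let $B^*$ be as in Theorem 3.2. For every integer $m\ge1$ there is a tensor $B^\circ$ of the form (3), with the same signs, such that*

$$w\|B^\circ-B^*\|^2\le C(1+I)/m^2.$$

*Its latent vectors vanish outside $S^*$, take at most $Cm^RL$ distinct values, and have entries bounded by $CA\sqrt s$.*

**Proof** We work on $S^*$, since setting $u_k=0$ elsewhere does not change $B^*$. For each standard basis vector of $\mathbb R^R$, add $2D$ auxiliary nodes whose latent vector is $\omega$ times that vector, where

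$$\omega^{-2}=(1+w)A^{2D}(s+2DR)^D.$$

Each new cell is at most $\omega A^{D-1}$ in absolute value. So the enlarged tensor $B^+$ satisfies $w\|B^+\|^2\le1+I$.

*Removing outliers.* We follow the idea of Dunagan and Vempala (2004). Let $U_k=u_ku_k'$ and $\Sigma=\sum_{k\in\mathcal N}U_k$, where $\mathcal N$ initially contains all active and auxiliary nodes. While some $k\in\mathcal N$ has $u_k'\Sigma^{-1}u_k>1/(2D)$, remove it and update $\Sigma$.

Auxiliary nodes are never removed, because they keep every eigenvalue of $\Sigma$ at least $2D\omega^2$. Each removal multiplies $\det\Sigma$ by at most $e^{-1/(2D)}$. Hence at most $2DR\log(1+sRA^2/\omega^2)\le CL$ nodes are removed. At the end, $U_k\preceq\Sigma/(2D)$ on $\mathcal N$, and so

$$\Sigma\preceq2\sum_{k\in\mathcal N\setminus X}U_k\quad\text{whenever }|X|<D.\tag{7}$$

*Rounding.* Put $z_k=\Sigma^{-1/2}u_k$, so that $\sum_{\mathcal N}\|z_k\|^2=R$. For $k\in\mathcal N\cap S^*$, let $h_k\le1$ be the smallest power of two that is at least $\max(\|z_k\|_\infty,s^{-1/2})$. Then $\sum h_k^2\le4(R+1)$.

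Round each coordinate of $z_k$, independently and without bias, to an adjacent point of $(h_k/m)\{-m,\dots,m\}$. Multiply the result by $\Sigma^{1/2}$ to obtain $v_k$. For removed nodes keep $v_k=u_k$. There are at most $1+\log_2s$ scales $h_k$, so the claimed bounds on the number and size of the values hold. The covariance matrices $C_k$ of the $v_k$ satisfy

$$\sum_kC_k\preceq\theta\Sigma,\qquad\theta=(R+1)/m^2.$$

*The error.* Let $B^\circ$ have latent vectors $v_k$. Define $\Phi(N_1,\dots,N_D)=\lambda'(N_1\circ\cdots\circ N_D)\lambda$, where $\circ$ is the entrywise product. This form is symmetric and multilinear. By the Schur product theorem, it is nonnegative and monotone on positive semidefinite arguments.

The nodes of a cell are distinct, so $EB_e^\circ=B_e^*$ and $E(B^\circ_e)^2=\Phi(U_k+C_k:k\in e)$. Expanding gives

$$E\|B^\circ-B^*\|^2\le\sum_{d=1}^D\frac{\theta^d}{d!}\sum_{X\subset S^*,\,|X|=D-d}\Phi(\underbrace{\Sigma,\dots,\Sigma}_{d},\,U_k:k\in X).$$

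Replace the copies of $\Sigma$ one at a time using (7), each time excluding the nodes already present. Every resulting term is a squared cell of $B^+$, and each cell occurs at most $d!\binom Dd$ times. Therefore

$$E\|B^\circ-B^*\|^2\le\{(1+2\theta)^D-1\}\|B^+\|^2\le Cm^{-2}\|B^+\|^2.$$

Some outcome of the rounding satisfies this bound. ∎

**Lemma A.4** *In a Bayesian model, let $S$ be a random set of nodes and $S'$ a draw from its posterior. Every rule with $|\hat S|\le N$ satisfies $E|\hat S\cap S|\le(N\,E|S\cap S'|)^{1/2}$. Also, if $\bar W$ is the density of the marginal law of the data with respect to another probability law, then $P(\bar W\le x)\le x$.*

**Proof** Let $\pi_k=P(k\in S\mid\text{data})$. Then $E|\hat S\cap S|=E\sum_{k\in\hat S}\pi_k$ and $E|S\cap S'|=E\sum_k\pi_k^2$, so the first claim is the Cauchy–Schwarz inequality. The second follows by integrating $\bar W1\{\bar W\le x\}$ under the other law. ∎

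## B Proofs of the Main Results

### Proof of Theorem 3.1

The left side is unchanged when $B^*$ is relabelled and the rule is kept fixed. We may therefore take the truth to be $\tau B^*$ with $\tau$ uniform. Let $F$ be an independent uniform subset of $S^*$ of size $q=\lceil(s\delta/\log p)^{1/2}\rceil\le s$. This choice gives

$$q\le\rho,\qquad s/q\le\rho,\qquad\{K+(q+1)\log p\}/\delta\le2\rho.$$

*Step 1: the oracle counts false discoveries.* Given $Y$, $T$, $\hat S$, $F$ and $\tau|_F$, the mean of $V(\hat S)$ is $\sum_{k\in\hat S}\ell_k^*$. Another predictor based on the same information is $|\hat S|-(s/q)|\hat S\cap\tau F|$. Given $\tau$ and $\hat S$, it is unbiased for $V(\hat S)$, with variance at most $s|\hat S|/q$ by the hypergeometric formula. A conditional mean minimizes squared error, so

$$E\,\frac{\{V(\hat S)-\sum_{k\in\hat S}\ell_k^*\}^2}{\max(1,|\hat S|)}\le\frac sq\le\rho.\tag{8}$$

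*Step 2: the two posteriors are nearly proportional.* Put $b_k=\sqrt{\ell_k}$ and $b_k^*=\sqrt{\ell_k^*}$. Lagrange's identity gives

$$\Gamma:=\|b^*\|^2\|b\|^2-\langle b^*,b\rangle^2=\sum_{j<k}(b_j^*b_k-b_k^*b_j)^2.$$

Pinned nodes have $b_k^*=0$, so pairs containing one contribute at most $qp_0$. For free pairs use Lemma A.2, noting that each cell contains $D$ nodes. Then average over $T$ and apply (6) and Lemma A.1. Since $\sum_j\Pi^*(\eta_j=0)=p_0$,

$$E\Gamma\le qp_0+\frac{2Dp_0}{\kappa\delta}\{K+(q+1)\log p\}\le\frac{5D\rho p_0}{\kappa}.\tag{9}$$

*Step 3: normalization.* Suppose that $k$ is inactive, so that the cells containing $k$ follow their null law independently of the rest. Integrating $M$ over those cells gives at most $M_k/\kappa$, by (iii). Hence $E(1/\ell_k)\le1/\kappa$. The inequality between arithmetic and harmonic means, applied to the $p_0$ inactive nodes, now gives

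$$E\|b\|^{-2}\le1/(\kappa p_0).\tag{10}$$

Let $c\in[0,1]$ be the cosine of the angle between $b$ and $b^*$. Since $\|b^*\|^2=p_0$,

$$\big\|b^*-\sqrt{p_0}\,b/\|b\|\big\|^2=2p_0(1-c)\le2p_0(1-c^2)=2\Gamma/\|b\|^2.$$

The map $x\mapsto\min(1,x^2)$ is 2-Lipschitz. Applied coordinatewise, it sends the two vectors on the left to $\ell^*$ and $\hat\ell$. By Cauchy–Schwarz, (9) and (10),

$$E\|\ell^*-\hat\ell\|\le\big(8\,E\Gamma\;E\|b\|^{-2}\big)^{1/2}\le\sqrt{40D\rho}/\kappa.$$

Finally, $|\sum_{k\in\hat S}(\ell_k^*-\hat\ell_k)|\le|\hat S|^{1/2}\|\ell^*-\hat\ell\|$. Combining this with (8) and $1+\sqrt{40}<8$ proves the theorem. ∎

### Proof of Theorem 3.2

Take $B^\circ$ from Lemma A.3. Let $N\le\min(s,Cm^RL)$ be the number of its distinct latent vectors on $S^*$. We bound successive conditional prior probabilities.

1. The rank and the signs are correct with probability $4^{-R}$.

2. Exactly $s$ indicators equal one with probability at least $1/\{4p(p+1)\}$. Indeed, the binomial probability of $s$ is at least $1/(p+1)$ at $\xi=s/p$. It is at least half of this for $(s-\tfrac12)/p\le\xi\le s/p$.

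3. By the Ewens formula (Antoniak, 1974), $s$ draws from $\mathcal G$ form $a_j$ clusters of each size $j$ with probability $\prod_j(j^{a_j}a_j!)^{-1}$. So the cluster sizes match those of $B^\circ$ with probability at least $s^{-2N}$.

4. Given the clusters, their values are independent Cauchy vectors. Pair them with clusters of $B^\circ$ of equal size. The cells are polynomials of degree $D$ in the latent entries. So coordinatewise accuracy $e^{-CL}$ ensures $w\|B-\tau B^\circ\|^2\le1$ for a matching permutation $\tau$. This accuracy has probability at least $e^{-CNL}$.

On the intersection of these events, (2) shows that $(\eta,B)\in\mathcal A_\epsilon$ with $\epsilon=2+C(1+I)/m^2$. Hence

$$K\le C\{(1+I)m^{-2}+m^RL^2\}.$$

Take $m=\lceil(1+I)^{1/(R+2)}\rceil$. ∎

### Proof of Corollary 3.3

Theorem 3.2 and (5) give $\rho=o(s)$. Theorem 3.1 and Markov's inequality give

$$|V(\hat S)-\hat V(\hat S)|=O_P(1)(\rho|\hat S|)^{1/2}.$$

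This proves (a) and the first claim in (c).

The first $|\hat S|$ nodes of the ranking also form a label-free rule, and they minimize $\hat V$ among sets of that size. Applying the display to both rules proves (b).

For the second claim in (c), we have $|\hat S|\le s/(1-\alpha)$ with probability tending to one. There is nothing to prove when $|\hat S|\le(\rho s)^{1/2}$. Otherwise, outside an event of vanishing probability, $\hat V(\hat S)\le\pi_0\alpha|\hat S|$. Since $\pi_0\min(1,\tilde\ell_k)\le\hat\ell_k$, the set $\hat S_\alpha$ then contains the first $|\hat S|$ nodes of the ranking. Now apply (b). ∎

### Proof of Theorem 3.4

Uniform bounds below hold with probability tending to one. Given the deletions, the log likelihood ratio of a tensor $\theta$ against zero is

$$\mathcal L(\theta)=\langle\theta,B^*\rangle-\tfrac12|\theta|^2+Z(\theta).$$

Here the inner product is the Fisher information of the retained data, so $|\theta|^2\le2w\|\theta\|^2$. The process $Z$ is linear, with $Z(\theta)\sim N(0,|\theta|^2)$.

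The deleted part of $I$ has mean at most $\delta I=o(s\Lambda)$. A Gaussian union bound over the $2^s$ sets $H\subset S^*$ therefore gives, uniformly,

$$\mathcal L(B^*_H)=I(H)+o(s\Lambda).$$

Take $B^\circ$ from Lemma A.3 with $m=\lceil\log p\rceil$. Then $w\|B^\circ-B^*\|^2=O(s)$, and $B^\circ$ has $(\log p)^{O(1)}$ distinct latent vectors. Consider candidates $(G,\theta)$ with $|G|\le s$ and $\theta=(\tau B^\circ)_G$. Write $H=G\cap S^*$ and $d=|G\setminus S^*|$.

For each $d$ there are at most $e^{d\Lambda+o(s\Lambda)}$ distinct candidates, since $\binom pd\le e^{d\Lambda+s}$. Also $B^*_G=B^*_H$, so $\exp\{\mathcal L(\theta)-\mathcal L(B_H^*)\}$ has mean one. Markov's inequality and a union bound give, uniformly,

$$\mathcal L(\theta)\le I(H)+d\Lambda+o(s\Lambda).\tag{11}$$

For $G=H\subset S^*$, replacing $B^\circ$ by $B^*$ changes $\mathcal L(\theta)$ by $O(s\sqrt{\log p})=o(s\Lambda)$, uniformly. Indeed, the mean changes by $O\{\sqrt{s(I+s)}\}$. The noise changes by one of at most $2^s(s+1)^s$ centred normal variables of variance $O(s)$. Thus

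$$\mathcal L((\tau B^*)_H)\le I(H)+o(s\Lambda)\quad\text{for all }\tau\text{ and }H\subset S^*.\tag{12}$$

*Proof of (a).* Put $\gamma=(1+\epsilon/2)\Lambda$ and $\Psi(H)=I(H)-\gamma|H|$. Let $(G,\theta)$ maximize $\mathcal L(\theta)-\gamma|G|$ over the candidates, with ties broken at random. Then $G$ is a label-free rule. Comparison with the candidate $B^\circ_{\mathcal C(\gamma)}$, together with (11), gives

$$\Psi(H)-\epsilon\Lambda d/2\ge\max\Psi-o(s\Lambda).$$

Hence $d=o(s)$ and $\Psi(H)\ge\max\Psi-o(s\Lambda)$.

Let $\mathcal C=\mathcal C((1+\epsilon)\Lambda)$. The function $\Psi$ is supermodular, so

$$\Psi(H\cup\mathcal C)-\Psi(H)\ge\Psi(\mathcal C)-\Psi(H\cap\mathcal C)\ge\epsilon\Lambda|\mathcal C\setminus H|/2,$$

where the last step uses the definition of $\mathcal C$. Therefore $|\mathcal C\setminus G|=o_P(s)$ and $V(G)=o_P(s)$.

By Theorem 3.1, $\hat V(G)=o_P(s)$. As $\pi_0\to1$, all but $o_P(s)$ nodes of $G$ have $\tilde\ell_k\le\alpha$. All such nodes belong to $\hat S_\alpha$.

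*Proof of (b).* Let $\mathcal C=\mathcal C((1-\epsilon)\Lambda)$. Randomize the labels and reveal them on $\mathcal C$. By symmetry, suppose that the true permutation is the identity. Relative to the uniform law on permutations fixing each node of $\mathcal C$, the posterior density of $\tau$ is

$$\exp\{\mathcal L(\tau B^*)-\mathcal L(B^*_{\mathcal C})\}/\bar W,$$

and $1/\bar W=O_P(1)$ by Lemma A.4.

Fix $H\subset S^*\setminus\mathcal C$. The permutations with $\tau S^*\cap S^*=\mathcal C\cup H$ have prior probability at most $e^{-\Lambda|H|}$. By (12), the cells inside $S^*$ contribute to the exponent at most

$$I(\mathcal C\cup H)-I(\mathcal C)+o(s\Lambda)\le(1-\epsilon)\Lambda|H|+o(s\Lambda).$$

The other cells contribute an independent factor of mean one. Summing over $H$ shows that $|H|\ge c's$ has posterior probability tending to zero, for every fixed $c'>0$.

So a posterior draw shares $o(s)$ active nodes with the truth outside $\mathcal C$, in expectation. Lemma A.4 completes the proof. ∎

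### Proof of Theorem 3.5

*The family.* Fix $R-1$ *anchor* nodes and $m$ *tagged* nodes. From the remaining $p'$ nodes choose a set $S$ of size $s'=s-m-R+1$, in one of $N_0=\binom{p'}{s'}$ ways. Let the vector $v$ have arbitrary signs $\pm1$ on the tagged nodes, equal 1 on $S$, and vanish elsewhere. With $k=m+s'$, define $\mu>0$ by

$$J:=\frac{\mu^2}2\binom k2=\log N_0+\frac m3.$$

Since $\log s=o(\log p)$, we have $J\sim s\log p$ and $\mu^2k\sim4\log p$.

Let $h=\lceil m^{1/(R-1)}\rceil$. Give the tagged nodes fixed distinct vectors $g_j\in\mathbb R^{R-1}$ with $g_{j,r}\in(\log p)\{rh+1,\dots,rh+h\}$. In (3), take all $\lambda_r=1$ and the following latent vectors:

- anchor $r$ has $s$ times the $r$th basis vector;
- tagged node $j$ has $(g_j/s,\sqrt\mu\,v_j)$;
- every other node $j$ has $(0,\sqrt\mu\,v_j)$.

Off the diagonal, $B^*=B^{\rm tag}+\mu vv'$, where $B^{\rm tag}$ does not depend on $v$. The cells joining anchors to tagged nodes equal $g_{j,r}$, and all other cells are $o(1)$. Moreover $\|B^{\rm tag}\|^2\le Cm(h\log p)^2$ and $w=1/2$, which gives the bound on $I$.

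The complete data reduce to independent variables $X_e\sim N(B^*_e,1)$. At deletion rate $\delta$, every cell retains at least $(1-2\delta)n$ observations with probability tending to one. By adding noise, we can then produce independent $X_e\sim N(B_e^*,(1-2\delta)^{-1})$. The next three estimates hold for both variances.

*Three estimates.* Subtract $B^{\rm tag}$, and let $W(\tilde v)$ be the likelihood ratio of $\mu\tilde v\tilde v'$ against zero. Since $\sqrt J$ and $\delta J$ are $o(m)$, the true $v$ satisfies

$$\log W(v)=\log N_0+m/3+o_P(m).\tag{13}$$

Call a candidate $\tilde v\ne v$, with set $\tilde S$, *near* if $|\tilde S\cap S|\ge s'/3$. We claim that

$$\sum_{\tilde v\text{ near}}W(\tilde v)=o_P\{W(v)\}.\tag{14}$$

Group the near candidates by their restriction $v^\circ$ to the support of $v$. Suppose that $v^\circ$ omits $d_1\le2s'/3$ nodes of $S$ and reverses $d_2$ signs, and let $d=d_1+d_2\ge1$. The squared distance between the tensors of $v^\circ$ and $v$ is at least

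$$\mu^2\big[d_1\{k-(d_1+1)/2\}+4d_2(s'-d_1)\big]\ge\{8/3-o(1)\}\,d\log p.$$

The normal moment generating function then gives $E\{W(v^\circ)/W(v)\}^{1/8}\le p^{-\{7/48-o(1)\}d}$.

Each group has at most $p^d$ members. Each ratio $W(\tilde v)/W(v^\circ)$ has mean one and is independent of the cells inside the support of $v$. As in Gallager (1965), subadditivity of $x^{1/8}$ and Jensen's inequality give

$$E\Big\{\sum_{\tilde v\text{ near}}\frac{W(\tilde v)}{W(v)}\Big\}^{1/8}\le\sum_{d\ge1}\binom kd\,p^{d/8}\,p^{-\{7/48-o(1)\}d}\to0.$$

This proves (14).

Next consider candidates with the correct signs and $|\tilde S\cap S|=i<s'/3$. There are at most $N_0(s^2/p')^i$ of them. Since $m^2\log p/k=o(m)$, each satisfies

$$\log EW(\tilde v)=\{1+o(1)\}\mu^2\binom{m+i}2\le\{2/3+o(1)\}\,i\log p+o(m).$$

Summing over $i$ and applying Markov's inequality gives

$$\sum_{\text{correct signs},\ |\tilde S\cap S|<s'/3}W(\tilde v)\le N_0\,e^{o_P(m)}.\tag{15}$$

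*Proof of (a).* Round every $X_e$ to the nearest multiple of $\log p$. The largest noise term is $O_P(\sqrt{\log p})$. So, with probability tending to one, the nonzero rounded cells form the complete bipartite graph between anchors and tagged nodes, with exact values $g_{j,r}$.

The smaller side consists of the anchors, and the ranges of the values distinguish them. Each tag can therefore be read, and a rule that knows $B^*$ can look up the corresponding sign. The rule then subtracts $B^{\rm tag}$ and maximizes $W$ over $\tilde S$. By (13)–(15), the maximizer is $S$ with probability tending to one. No step uses the node labels.

*Proof of (b).* Give $v$ the uniform prior on its $2^mN_0$ values, and let $\bar W$ be the average of $W$. By (13), (14) and Lemma A.4, the posterior probability that $|\tilde S\cap S|\ge s'/3$ is

$$\frac{\{1+o_P(1)\}W(v)}{2^mN_0\bar W}=O_P(1)\exp\{m/3-m\log2+o_P(m)\}\to0.$$

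Hence a posterior draw has $E|\tilde S\cap S|\le\{1/3+o(1)\}s$. By Lemma A.4, any rule that selects at most $s$ nodes finds on average at most

$$m+R+\{3^{-1/2}+o(1)\}s<0.6s$$

active nodes. The same bound therefore holds for some member of the family. ∎
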